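# A q-Analogue of 1 − 1/e for Batched Submodular Optimization over a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batched strategy maximizes a set function by repeatedly choosing $k$ elements jointly. We study what such steps can achieve for a polymatroid set function with total curvature at most $c$ and a matroid of rank $K>k$. Let $q=1-k/K$, and let $e_q>e$ be the value at 1 of the $q$-exponential function. For every matroid, we construct a potential whose $k$-exchange local optima have ratio at least $1-c/e_q-c/(K-k)$. A strategy with $O((K/k)\log(1/\varepsilon))$ batch steps comes within $\varepsilon$ of this bound in expectation. The constant $1-c/e_q$ is optimal in two senses. It is, to within $c/(K-k)$, the best $k$-strong price of anarchy of any size-weighted utility design. For fixed $k/K$, it is also asymptotically optimal among label-free protocols run by subexponentially many random coalitions. For uniform matroids and unrestricted curvature, we show that the batched greedy strategy is itself asymptotically optimal among algorithms that make polynomially many value queries and monotone batch optimizations.

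**Keywords** Curvature · Greedy · Matroid · Price of anarchy · Submodular

**Mathematics Subject Classification** 90C27 · 90C59 · 91A10

## 1 Introduction

Task assignment, coverage, and sensor selection all lead to the maximization of a nondecreasing submodular function over a matroid. Often a part of such a problem can be solved exactly even though the whole cannot. A solver may handle $k$ decisions at a time, or a coalition of $k$ agents may coordinate its actions. We want to know what this ability is worth.

The *batched greedy strategy* repeatedly adds the best feasible batch of $k$ elements. Liu *et al.* [1] bounded its performance in terms of a batched curvature, and suggested that cooperation within subgroups might similarly improve the bounds for equilibria in games. Under a general matroid, however, the strategy can remain at ratio $1/2$ even when one batch is half of the solution. Other methods reach $1-1/e$ without batches [2, 3].

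Our main contribution is to identify the constant that replaces $1-1/e$ when batches are exchanged. For rank $K$ and batch size $1\le k<K$, put

$$
\alpha=\frac kK,\qquad q=1-\alpha,\qquad \eta=\prod_{j=0}^{\infty}(1-\alpha q^j).
$$

By Euler's identity [4], $\eta=1/e_q$, where

$$
e_q=1+\frac11+\frac1{1(1+q)}+\frac1{1(1+q)(1+q+q^2)}+\cdots .
$$

For polymatroid set functions with total curvature at most a given $c$, we prove the following.

- For every matroid, the ratio $1-c/e_q-c/(K-k)$ holds at all $k$-exchange local optima of an explicit potential. A short sequence of random batch exchanges approaches it in expectation (Theorem 3.1).
- No potential that weights the subsets of a solution by their size guarantees more than $1-c/e_q+c/(2(K-k))$ (Theorem 3.2).
- For fixed $\alpha$, no protocol run by $e^{o(K)}$ random coalitions guarantees more than $1-c/e_q+o(1)$, provided that it treats indistinguishable unplayed actions alike. The protocol may be nonlinear, time-varying, and dependent on the identities of the agents (Theorem 3.3).

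For uniform matroids and unrestricted curvature, we also show that improving on the batched greedy ratio by a constant requires $n^{\Omega(K)}$ queries on a ground set of size $n\ge 9K^4$. This holds even if one query optimizes an arbitrary monotone score over all batches (Theorem 3.4).

These results do not follow by treating a batch as one element, because feasible collections of batches do not form a matroid [1]. There is a further difficulty. When a random batch is removed from a base, the matroid decides which optimal elements may replace it. These could be the very elements that the remaining set makes useless. Lemma 3.1 shows that this cannot happen on average.

Our results concern what batch steps can achieve, and they do not improve the best running times of centralized algorithms. Such an algorithm can branch over all batches and run continuous greedy [2] in each branch, which gives the larger ratio $1-q/e$. A batch solver that returns only its best answer does not offer this option.

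Section 2 contains definitions and earlier work. Section 3 presents the strategy, its performance bounds, and the optimality theorems. Section 4 gives examples, and Section 5 describes what remains open.

## 2 Preliminaries

### 2.1 Polymatroid Set Functions and Curvature

Let $(X,\mathcal I)$ be a finite matroid of rank $K$. A function $f:2^X\to\mathbb R$ is a *polymatroid set function* if it is nondecreasing and submodular with $f(\emptyset)=0$. Write $\varrho_T(A)=f(A\cup T)-f(A)$. The function has *total curvature at most* $c\in[0,1]$ if

$$
\varrho_x(X\setminus\{x\})\ge(1-c)f(\{x\})\qquad\text{for all }x\in X.
$$

The choice $c=1$ is always valid. We denote by $O$ a base that maximizes $f$.

Following Sviridenko *et al.* [5], we split off an additive part:

$$
\lambda(S)=(1-c)\sum_{x\in S}f(\{x\}),\qquad g=f-\lambda .
$$

Then $g$ is a polymatroid set function, and subadditivity of $f$ gives

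$$
g(S)\le c\,f(S)\qquad\text{for all }S\subseteq X. \tag{1}
$$

Let $Z_y$ contain each element of $X$ independently with probability $y$. Define the polymatroid set functions

$$
F_y(S)=\mathbb E f(S\cap Z_y),\qquad G_y(S)=\mathbb E g(S\cap Z_y)=F_y(S)-y\lambda(S).
$$

### 2.2 Coalitions and Equilibria

A base $B$ is a *$k$-exchange optimum* of a potential $\Phi$ if $\Phi(B)\ge\Phi(B')$ for every base $B'$ with $|B\setminus B'|\le k$. A potential is *size-weighted* if it has the form

$$
\Phi^\theta(B)=\sum_{\emptyset\ne A\subseteq B}\theta_{|A|}f(A),\qquad \theta\in\mathbb R^K .
$$

The weights may have either sign. They may depend on $K$, $k$, and $c$, but not otherwise on $f$.

In a *game*, $X$ is partitioned into the action sets of $K$ agents, and the bases are the action profiles. If the agents share the payoff $\Phi^\theta$, its $k$-exchange optima are the *$k$-strong equilibria*. Let $\mathrm{PoA}(\theta)$ be the infimum of $f(B)/f(O)$ over all such equilibria in all $K$-agent games with curvature at most $c$ and $f(O)>0$. For coverage functions, size-weighted potentials give exactly the usual designs, in which the payoff from a resource is its weight times a function of the number of agents covering it.

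### 2.3 Review of Previous Work

The greedy strategy has ratio $1/(1+c)$ for a general matroid [6, 7]. Liu *et al.* [1] obtained $1/(1+c_k)$ for the batched strategy, where $c_k\le c$ is the total $k$-batch curvature. For a uniform matroid with $k\mid K$, Nemhauser *et al.* [8] proved the ratio $1-q^{K/k}$.

Without batches, $1-1/e$ is attainable for every matroid [2, 3] and is optimal with polynomially many value queries [9]. With curvature, the corresponding threshold is $1-c/e$ [5]. Exchanging batches to improve $f$ itself gives the asymptotic ratio $1/(2-\alpha)$, for uniform matroids with $k\mid K$ [8] and for coverage over general matroids [10]. Since $\eta\le qe^{-q}$, our constant $1-\eta$ exceeds both $1-1/e$ and $1/(2-\alpha)$.

Gairing [11] designed utilities for covering games with price of anarchy $1-1/e$. Liu *et al.* [12] proved curvature bounds for equilibria with fixed groups. Ferguson *et al.* [13] studied $k$-strong equilibria in resource allocation games, and gave linear programs that bound the benefit of utility design from above and below. We are not aware of an earlier formula for the optimal constant.

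We use several known ideas. Potentials built from random subsets are due to Filmus and Ward [3], and time-varying weights on the two parts of $f$ to Feldman [14]. Random single-element exchanges appear in [15] and, with an increasing sampling rate, in [16]. The hidden optimal set in Section 3.4 follows Nemhauser and Wolsey [9].

### 2.4 Two Elementary Lemmas

**Lemma 2.1.** *Let $h$ be a polymatroid set function and $|B|=K$. The average $\bar h(m)$ of $h$ over the $m$-subsets of $B$ is nondecreasing and concave in $m$, with $\bar h(0)=0$.*

*Proof.* Order $B$ at random as $b_1,\dots,b_K$. For $m<K$, the difference $\bar h(m+1)-\bar h(m)$ is the expected marginal value of $b_K$ given $b_1,\dots,b_m$. It is nonnegative and nonincreasing in $m$. ∎

**Lemma 2.2.** *Let $\delta\ge0$ and $d_1,d_2,\ldots\in[0,\alpha]$. Suppose that, for every $m$, any $m$ of these numbers sum to at most $1-q^m+\delta$. Then $\prod_t(1-d_t)\ge\eta e^{-\delta/q}$.*

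*Proof.* It suffices to treat finitely many numbers in nonincreasing order. Put $\phi(x)=-\ln(1-x)$ and $a_t=\alpha q^{t-1}$. Every partial sum of $d_t-a_t$ is at most $\delta$. Convexity and summation by parts give

$$
\sum_t\bigl(\phi(d_t)-\phi(a_t)\bigr)\le\sum_t\phi'(d_t)(d_t-a_t)\le\phi'(d_1)\,\delta\le\delta/q .
$$

Finally, $\sum_t\phi(a_t)\le-\ln\eta$. ∎

## 3 Main Results

We first define the batched exchange strategy and bound its performance. We then prove that the constant is optimal for coalitions, and finally turn to uniform matroids.

### 3.1 k-Batch Exchange Strategy

For $j\ge0$, define

$$
p_j=\prod_{i=0}^{j-1}(1-\alpha q^i),\qquad \Phi_j(S)=p_jG_{q^j}(S)+q^j\lambda(S).
$$

Thus $p_0=1$, $\Phi_0=f$, and $p_j-p_{j+1}=\alpha q^jp_j$. The strategy with $N$ steps is as follows.

Step 1: Let $B_N$ be any base, and set $j=N-1$.

Step 2: Choose a uniformly random $k$-subset $D$ of $B_{j+1}$.

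Step 3: Among the bases containing $B_{j+1}\setminus D$, let $B_j$ maximize $\Phi_j$.

Step 4: If $j>0$, decrease $j$ by one and go to Step 2. Otherwise, return $B_0$.

The associated potential is

$$
\Phi(S)=\sum_{j\ge0}\Phi_j(S)=\sum_{j\ge0}p_jF_{q^j}(S)+\frac{\eta}{\alpha}\lambda(S). \tag{2}
$$

The series converges because $F_y(S)\le y\sum_{x\in S}f(\{x\})$. The second equality uses $\sum_jq^j(1-p_j)=\eta/\alpha$. On bases, $\Phi$ and every $\Phi_j=p_jF_{q^j}+q^j(1-p_j)\lambda$ are size-weighted with nonnegative weights.

### 3.2 Performance Bounds for General Matroids

Fix bases $B$ and $O$, which may overlap. For $D\subseteq B$, a *completion* is a set $J\subseteq O$, disjoint from $B\setminus D$, such that $(B\setminus D)\cup J$ is a base. Let $D_m$ denote a uniformly random $m$-subset of $B$.

The next lemma differs from the classical multiple exchange theorems [17] in that the weights depend on the removed set.

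**Lemma 3.1.** *For each $D\subseteq B$, let $w_D:O\to[0,\infty)$, with $w_D\le w_{D'}$ whenever $D\subseteq D'$. Write $w_D(J)=\sum_{o\in J}w_D(o)$, and let $W(D)$ be the largest $w_D$-weight of a completion. Then*

$$
\mathbb E\,W(D_k)\ge\alpha\,\mathbb E\,w_{D_{k-1}}(O).
$$

*Proof.* Let $r$ be the rank function. For $A\subseteq O$, put

$$
\sigma(D,A)=r\bigl((B\setminus D)\cup A\bigr)-|B\setminus D| .
$$

This is the rank of $A$ after contracting $B\setminus D$. In particular, $\sigma(\emptyset,A)=0$ and $\sigma(B,A)=|A|$. For $b\in D$, the difference $\sigma(D,A)-\sigma(D\setminus\{b\},A)$ is 1 if $(B\setminus D)\cup A$ spans $b$, and 0 otherwise.

Write $B=\{b_1,\dots,b_K\}$. Let $\tau_i(A)$ be 1 if $A\cup\{b_{i+1},\dots,b_K\}$ spans $b_i$, and 0 otherwise. Each $\tau_i$ is nondecreasing in $A$. Build up $D$ in increasing order of the indices. The increment of $\sigma$ at $b_i$ is at least $\tau_i(A)$, with equality when $D=B$. Hence

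$$
\sigma(D,A)\ge\sum_{i:\,b_i\in D}\tau_i(A),\qquad \sum_{i=1}^K\tau_i(A)=|A| . \tag{3}
$$

Let $A_t(D)=\{o\in O:w_D(o)>t\}$. The greedy algorithm for linear weights [18], applied to $O$ in the contracted matroid, gives

$$
W(D)=\int_0^\infty\sigma\bigl(D,A_t(D)\bigr)\,dt .
$$

Conditioned on containing $b_i$, the set $D_k$ can be coupled to contain $D_{k-1}$. To do so, add $b_i$ to $D_{k-1}$ if it is absent, and otherwise add a uniformly random absent element. Therefore (3) yields

$$
\begin{aligned}
\mathbb E\,\sigma\bigl(D_k,A_t(D_k)\bigr)
&\ge\alpha\sum_i\mathbb E\bigl[\tau_i(A_t(D_k))\mid b_i\in D_k\bigr]\\
&\ge\alpha\sum_i\mathbb E\,\tau_i(A_t(D_{k-1}))
=\alpha\,\mathbb E\,|A_t(D_{k-1})| .
\end{aligned}
$$

Integrating over $t$ proves the lemma. ∎

The following proposition describes one batch step. Put $\Gamma=g(O)-cf(O)/(K-k)$.

**Proposition 3.1.** *Let $\Psi=\sum_{j\ge0}a_j\Phi_j$, where $0\le a_j\le1$. For every base $B$,*

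$$
\mathbb E\max_{B'\supseteq B\setminus D_k}\Psi(B')\ \ge\ \sum_{j\ge0}a_j\Bigl[\Phi_{j+1}(B)+(p_j-p_{j+1})\Gamma+\alpha q^j\lambda(O)\Bigr],
$$

*where the maximum is over bases $B'$.*

*Proof.* Order $O$, and let $O_{<o}$ be the set of elements preceding $o$. For $D\subseteq B$, put $R=(B\setminus D)\cap Z_y$ and

$$
m_D^y(o)=\mathbb E\bigl[g(R\cup O_{<o}\cup\{o\})-g(R\cup O_{<o})\bigr].
$$

These numbers are nonnegative and nondecreasing in $D$. Telescoping and monotonicity give

$$
\sum_{o\in O}m_D^y(o)=\mathbb E\bigl[g(R\cup O)-g(R)\bigr]\ge g(O)-G_y(B\setminus D). \tag{4}
$$

Let $J$ be a completion. Each $o\in J$ lies in $Z_y$ with probability $y$, independently of $R$. Adding the elements of $J\cap Z_y$ in order and using submodularity, we obtain

$$
G_y\bigl((B\setminus D)\cup J\bigr)\ge G_y(B\setminus D)+y\sum_{o\in J}m_D^y(o).
$$

Consequently $\Psi((B\setminus D)\cup J)\ge\Psi(B\setminus D)+w_D(J)$, where

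$$
w_D(o)=\sum_ja_jq^j\bigl(p_jm_D^{q^j}(o)+\lambda(\{o\})\bigr).
$$

Let $H_y(m)$ be the average of $G_y$ over the $m$-subsets of $B$. We have $\mathbb E\lambda(B\setminus D_k)=q\lambda(B)$. By Lemma 3.1 and (4), the expected maximum is at least

$$
\sum_ja_j\Bigl[p_jH_{q^j}(K-k)+q^{j+1}\lambda(B)+\alpha q^j\Bigl(p_j\bigl(g(O)-H_{q^j}(K-k+1)\bigr)+\lambda(O)\Bigr)\Bigr]. \tag{5}
$$

By Lemma 2.1, $H_y$ is concave with $H_y(0)=0$. By (1), $H_y\le g(B)\le cf(O)$. Hence

$$
H_y(K-k+1)\le H_y(K-k)+\frac{cf(O)}{K-k}. \tag{6}
$$

The size of $B\cap Z_q$ has mean $K-k$, so Jensen's inequality gives

$$
H_y(K-k)\ge\mathbb E\,H_y(|B\cap Z_q|)=G_{qy}(B). \tag{7}
$$

Substitute (6) into (5). In the $j$th bracket, the coefficient of $H_{q^j}(K-k)$ becomes $p_j(1-\alpha q^j)=p_{j+1}$. Applying (7) completes the proof. ∎

**Theorem 3.1.** *Let $(X,\mathcal I)$ be a matroid of rank $K>k\ge1$, and let $f$ be a polymatroid set function with total curvature at most $c$.*

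*(a) The $k$-batch exchange strategy with $N$ steps satisfies*

$$
\mathbb Ef(B_0)\ge\Bigl(1-\frac c{e_q}-\frac c{K-k}-q^N\Bigr)f(O).
$$

*(b) Every $k$-exchange optimum $B$ of the potential (2) satisfies*

$$
f(B)\ge\Bigl(1-\frac c{e_q}-\frac c{K-k}\Bigr)f(O).
$$

*Proof.* For (a), apply Proposition 3.1 with $\Psi=\Phi_j$ and $B=B_{j+1}$. This gives

$$
\mathbb E\Phi_j(B_j)\ge\mathbb E\Phi_{j+1}(B_{j+1})+(p_j-p_{j+1})\Gamma+\alpha q^j\lambda(O).
$$

Summing over $j<N$ and using $\Phi_N\ge0$, we get

$$
\mathbb Ef(B_0)\ge(1-p_N)\Gamma+(1-q^N)\lambda(O).
$$

Since $p_N-\eta\le\sum_{j\ge N}\alpha q^j=q^N$, the right side is at least

$$
(1-q^N)f(O)-\eta\,g(O)-\frac{cf(O)}{K-k}.
$$

Now use (1).

For (b), take every $a_j=1$. The left side of Proposition 3.1 is then $\Phi(B)$. The right side is $\Phi(B)-f(B)+(1-\eta)\Gamma+\lambda(O)$. Thus $f(B)\ge(1-\eta)\Gamma+\lambda(O)$, and (1) again gives the claim. ∎

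**Remark 3.1.** Taking $N=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$ makes $q^N\le\varepsilon$. If Step 3 is solved with additive errors, for example because $\Phi_j$ is estimated by sampling, the bound loses only the sum of those errors.

**Remark 3.2.** As $\alpha\to0$ with $c=1$, the scaled potential $\alpha\Phi$ tends to $\int_0^1e^{y-1}F_y\,dy/y$. Up to normalization, this is the potential of Filmus and Ward [3].

### 3.3 Optimality for Coalitions

Write $[K]=\{1,\dots,K\}$. For $A,D\subseteq[K]$ and $i\in[K]$, define

$$
U(A,D,i)=(A\setminus D)\cup(\{i\}\cap D).
$$

Suppose that a resource is currently covered by the agents in $A$, and that only agent $i$ covers it in the optimal profile. Then $U(A,D,i)$ is the set of agents covering it after coalition $D$ switches to its optimal actions.

Let $\mathcal C$ be the set of permutation-invariant laws $\mu$ of a random set $A\subseteq[K]$ such that

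$$
\mathbb E|A|=1,\qquad \mu(\emptyset)\ge\eta\,e^{-1/(2q^2K)} .
$$

This set is convex and compact.

**Proposition 3.2.** *Let $\pi$ be any law on $\{1,\dots,k\}$. Let $D$ be a uniformly random subset of $[K]$ whose size has law $\pi$, and let $i$ be uniform in $[K]$. There is $\mu\in\mathcal C$ such that $U(A,D,i)$ has law $\mu$ whenever $A$ has law $\mu$ and $A,D,i$ are independent.*

*Proof.* Take independent copies $(D^t,i_t)$ of $(D,i)$ for $t\ge1$. Put

$$
P_t=D^t\setminus\bigcup_{s<t}D^s,\qquad d_t=|P_t|/K,\qquad A=\{i_t:i_t\in P_t\}.
$$

Let $\mu$ be the law of $A$, which is permutation-invariant. Applying $U$ amounts to placing one more independent pair at the start of the sequence, so it preserves $\mu$. Almost surely the sets $P_t$ partition $[K]$. Hence

$$
\mathbb E|A|=\mathbb E\sum_td_t=1,\qquad \mu(\emptyset)=\mathbb E\prod_t(1-d_t).
$$

Condition on all the sizes $|D^t|$, and let $\bar d_t$ be the conditional mean of $d_t$. The sum of any $m$ of these means is at most the probability that a fixed agent belongs to one of the $m$ corresponding sets $D^t$. This is at most $1-q^m$. Lemma 2.2 therefore gives $\prod_t(1-\bar d_t)\ge\eta$.

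Two distinct agents both lie in $P_t$ with conditional probability at most $\bar d_t^{\,2}$. So the conditional variance of $d_t$ is at most $\bar d_t/K$. The function $\phi(x)=-\ln(1-x)$ satisfies $\phi''\le q^{-2}$ on $[0,\alpha]$. Thus, conditionally,

$$
\mathbb E\sum_t\phi(d_t)\le\sum_t\Bigl(\phi(\bar d_t)+\frac{\bar d_t}{2q^2K}\Bigr)\le-\ln\eta+\frac1{2q^2K}.
$$

Jensen's inequality for the exponential gives the required bound on $\mu(\emptyset)$. ∎

**Theorem 3.2.** *For all $K>k\ge1$ and $c\in[0,1]$, the best $k$-strong price of anarchy of a size-weighted design satisfies*

$$
1-\frac c{e_q}-\frac c{K-k}\ \le\ \sup_{\theta\in\mathbb R^K}\mathrm{PoA}(\theta)\ \le\ 1-\frac c{e_q}+\frac c{2(K-k)} .
$$

*The upper bound holds already for weighted coverage functions with two actions per agent.*

*Proof.* The lower bound is Theorem 3.1(b).

For the upper bound, fix $\theta$ and give each agent $a$ two actions, $s_a$ and $o_a$. For $\mu\in\mathcal C$, create a resource $(A,i)$ of weight $\mu(A)/K$ for every $A\subseteq[K]$ and $i\in[K]$. It is covered by $o_i$ and by the actions $s_a$ with $a\in A$. Let $h(S)$ be the weight covered by $S$, and put

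$$
f(S)=c\,h(S)+(1-c)|S|/K. \tag{8}
$$

This is again a coverage function, obtained by giving each action a private resource. Every singleton has value $1/K$, and every marginal value is at least $(1-c)/K$. So the curvature is at most $c$. The profiles $O=\{o_1,\dots,o_K\}$ and $B=\{s_1,\dots,s_K\}$ have values $1$ and $1-c\mu(\emptyset)$.

Define

$$
v(m)=\sum_{j=1}^K\theta_j\Bigl[\binom Kj-\binom{K-m}j\Bigr].
$$

A resource covered by $m$ agents contributes $c\,v(m)$ times its weight to $\Phi^\theta$. The additive term in (8) contributes equally to all profiles. If a coalition $D$ of size $j$ switches away from $B$, the potential therefore changes by $c\Delta_j(\mu)$, where

$$
\Delta_j(\mu)=\mathbb E\bigl[v(|U(A,D,i)|)-v(|A|)\bigr].
$$

This quantity is linear in $\mu$ and depends on $D$ only through $j$.

By Proposition 3.2, for every $\pi$ there is $\mu\in\mathcal C$ with $\sum_j\pi_j\Delta_j(\mu)=0$. The minimax theorem gives a single $\mu\in\mathcal C$ with $\Delta_j(\mu)\le0$ for all $j\le k$. For this $\mu$, the profile $B$ is a $k$-strong equilibrium. Since $\eta\le q$,

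$$
f(B)\le1-c\eta+\frac{c\eta}{2q^2K}\le1-c\eta+\frac c{2(K-k)} .\qquad ∎
$$

We next allow rules that need not come from any potential. Starting from a prescribed profile, in each round an independent, uniformly random coalition $D$ of size $k$ revises its actions. An action is *played* if it has appeared in some profile so far. Let $V$ consist of the played actions and all actions of the agents in $D$.

A *symmetry* is a permutation of $V$ that fixes the played actions, keeps each action with its agent, and preserves $f$ on $2^V$. The protocol is *label-free* if, given the history and $D$, the law of the coalition's choice is invariant under all symmetries.

This class includes best responses, with uniform tie-breaking, to any payoff computed from the values of $f$ on the played and proposed actions. In particular, it includes our exchange strategy. It excludes remembering unplayed actions from one round to another.

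**Theorem 3.3.** *Fix $c\in[0,1]$ and a rational $\alpha\in(0,1)$. Let $K\to\infty$ with $k=\alpha K$ and $T=e^{o(K)}$. There are coverage games with curvature at most $c$, and initial profiles, on which every label-free protocol satisfies*

$$
\mathbb E\max_S f(S)\le\bigl(1-c/e_q+o(1)\bigr)f(O).
$$

*The maximum is over all profiles made of actions played within $T$ rounds.*

*Proof.* Let $M$ be a large integer. For every nonempty $P\subseteq[K]$, create $M^{K-|P|}$ disjoint *classes* with support $P$. Such a class contains one action for each agent in $P$. Define $f$ by (8), with

$$
h(S)=1-\prod_C\Bigl(1-\frac{|S\cap C|}K\Bigr).
$$

This is a coverage function: let every class independently draw a uniform agent and mark its action for that agent, if it has one. Then $h(S)$ is the probability that $S$ contains a marked action. As before, $f$ has curvature at most $c$. The class with support $[K]$ is an optimal profile of value 1. The initial profile uses classes with singleton supports.

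Call a class *fresh* if none of its actions has been played. Consider a round with coalition $D$, and a nonempty $P\subseteq D$. Any two fresh classes whose supports meet $D$ exactly in $P$ are exchanged, within $V$, by a symmetry. So they are equally likely to be used.

If $M\ge2K(T+1)$, at least $M^{K-|P|}/2$ of these fresh classes have support $P$. At most $M^{K-|P|}((1+1/M)^K-1)$ have larger support. A round uses at most $k$ classes. Hence it uses a fresh class whose support is not contained in $D$ with probability at most

$$
2k\bigl((1+1/M)^K-1\bigr).
$$

Choose $M$ so large that $T$ times this bound is at most $1/K$. Then, with probability at least $1-1/K$, every class ever used is an initial singleton or is supported inside one of the drawn coalitions.

Fix $\delta>0$ and choose $m_0$ with $q^{m_0}\le\delta$. By Hoeffding's inequality for sampling without replacement [19], the intersection of a random coalition with a given set exceeds its mean size by $\delta K/m_0$ with probability at most $e^{-2\delta^2K/m_0^2}$. Apply this successively to the agents not yet covered, and take a union bound over the choices of at most $m_0$ rounds. With probability $1-o(1)$, any $m\le m_0$ drawn coalitions together contain at most $(1-q^m+\delta)K$ agents.

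Suppose that both events occur and $m_0/K\le\delta$. For a profile $S$ made of played actions, put $d_C=|S\cap C|/K\le\alpha$. Any $m\le m_0$ of these numbers sum to at most $1-q^m+2\delta$. The same holds for $m>m_0$, because their total is 1. Lemma 2.2 gives

$$
f(S)\le1-c\eta e^{-2\delta/q}.
$$

Every profile has value at most 1, and $\delta$ is arbitrary. The theorem follows. ∎

### 3.4 Optimality of the k-Batch Greedy Strategy for Uniform Matroids

Let the matroid be uniform, with $n=|X|$. Write $K=kl+m$, where $0<m\le k$. The $k$-batch greedy strategy adds $l$ best batches of size $k$ and then a best batch of size $m$. Put

$$
\beta=1-q^l(1-m/K).
$$

A *batch query of cost $s\ge1$* specifies three things:

- sets $S_1,\dots,S_s$, each of size at most $K$;
- a nonempty, linearly ordered family $\mathcal J$ of sets of size at most $k$;
- for each $J\in\mathcal J$, a score that is an arbitrary nondecreasing function of the values $f(A)$ with $A\subseteq S_i\cup J$ for some $i$.

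The answer is the first member of $\mathcal J$ with the largest score. Such queries permit prices, side constraints, and averages over sampled sets. A greedy step and an exchange step each cost one. A value query, on any subset of $X$, also costs one.

To construct a hard instance, define

$$
\psi(t)=\begin{cases}
q^j\bigl(1-(t-jk)/K\bigr),& jk\le t\le(j+1)k,\ \ 0\le j<l,\\[2pt]
q^l\bigl(1-(t-lk)/K\bigr)^+,& t\ge lk .
\end{cases}
$$

This function is nonincreasing and convex. It satisfies $\psi(K)=1-\beta$ and vanishes for $t\ge2K$. Let $f_0(S)=1-\psi(|S|)$. For a $K$-set $O$ and an integer $0\le b\le K$, put

$$
z(S)=(|S\cap O|-b)^+,\qquad f_O(S)=1-\psi\bigl(|S|-z(S)\bigr)\Bigl(1-\frac{z(S)}K\Bigr).
$$

**Proposition 3.3.** *The function $f_O$ is a polymatroid set function with $f_O(O)\ge1-b/K$. It equals $f_0$ on $S$ if $|S\cap O|\le b$ or $|S|\ge3K$. Moreover, $f_O(S)\le f_0(S)$ if $|S\cap O|\le b+k$.*

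*Proof.* We first show that

$$
\psi(t+u)\le\psi(t)(1-u/K)\qquad\text{for }t\ge0,\ 0\le u\le k. \tag{9}
$$

Write $t=jk+d$, with $0\le d<k$ if $j<l$, and $d\ge0$ if $j=l$. If $j=l$ or $d+u\le k$, then (9) follows from

$$
\bigl(1-(d+u)/K\bigr)^+\le(1-d/K)^+(1-u/K).
$$

Otherwise $d+u=k+d'$ with $d,u\in[d',k]$. Then $kd'\le du$, so

$$
(1-k/K)(1-d'/K)\le(1-d/K)(1-u/K),
$$

which is (9).

Both $z=z(S)$ and $a=|S|-z$ are nondecreasing in $S$. The marginal value of an element outside $O$ is $(\psi(a)-\psi(a+1))(1-z/K)$. For an element of $O$, it is $\psi(a)-\psi(a+1)$ while $|S\cap O|<b$, and $\psi(a)/K$ afterwards. Each expression is nonnegative and nonincreasing in $S$. The change of expression does not increase the marginal value, by (9) with $u=1$. Hence $f_O$ is a polymatroid set function.

We have $f_O(O)=1-\psi(b)b/K\ge1-b/K$. The two equality statements follow from $z=0$ and from $a\ge2K$, respectively. The last statement is (9) with $t=a$ and $u=z\le k$. ∎

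**Theorem 3.4.** *Consider polymatroid set functions, with unrestricted curvature, on a uniform matroid of rank $K>k\ge1$.*

*(a) Every $k$-batch greedy solution has ratio at least $\beta$.*

*(b) Let $n\ge9K^4$ and $0<\varepsilon\le1$. Suppose that a randomized algorithm accesses $f$ only through value and batch queries of total cost at most $Q$. If its expected ratio is at least $\beta+\varepsilon$ on every instance, then*

$$
Q+1\ge\frac\varepsilon2\,n^{\lfloor\varepsilon K/4\rfloor/2}.
$$

*Proof.* Part (a) is the standard averaging argument. By Lemma 2.1, for any current set $S$, some $j$-subset $A$ of $O$ satisfies

$$
\varrho_A(S)\ge\frac jK\varrho_O(S)\ge\frac jK\bigl(f(O)-f(S)\bigr).
$$

Padding $A\setminus S$ gives a batch of $j$ new elements with at least this gain. So a step of size $j$ multiplies $f(O)-f(S)$ by at most $1-j/K$.

For (b), set $b=\lfloor\varepsilon K/4\rfloor$. Fix the random bits and run the algorithm on $f_0$. List its output, its value queries of size less than $3K$, and the sets $S_i\cup J_0$ for each batch query with answer $J_0$. The list has at most $Q+1$ sets, each of size at most $3K$.

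Choose $O$ uniformly at random. A given listed set contains more than $b$ elements of $O$ with probability at most

$$
\binom Kb(3K/n)^b\le(3K^2/n)^b\le n^{-b/2}.
$$

Suppose that no listed set does. We claim that the run on $f_O$ is identical to the run on $f_0$. Value queries receive the same answers by Proposition 3.3. In a batch query, every $A\subseteq S_i\cup J$ contains at most $b+k$ elements of $O$. So no batch has a larger score under $f_O$ than under $f_0$, while the score of $J_0$ is unchanged. Hence $J_0$ is still the first maximizer, which proves the claim.

In this case the output has value at most $\beta$. Averaging over $O$ and the random bits gives an instance on which the expected output value is at most $\beta+(Q+1)n^{-b/2}$. By assumption, that value is at least $(\beta+\varepsilon)(1-\varepsilon/4)\ge\beta+\varepsilon/2$. ∎

**Remark 3.3.** The usual oracle argument makes $f_O$ agree with $f_0$ on everything an algorithm examines. A batch query does examine sets on which they differ. The last statement of Proposition 3.3 ensures that these differences never make a batch look better.

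## 4 Examples

We illustrate the results with $c=1$.

### 4.1 Task Scheduling

In the scheduling model of [1], there are $L$ subtasks, and action $a$ completes subtask $i$ with probability $\pi_i(a)$. The objective is the expected fraction of completed subtasks. Sampling simply scales the success probabilities:

$$
F_y(S)=\frac1L\sum_{i=1}^L\Bigl(1-\prod_{a\in S}\bigl(1-y\,\pi_i(a)\bigr)\Bigr).
$$

Each exchange step is therefore a batch problem for the same model. The strategy multiplies all success probabilities by $q^{N-1},\dots,q,1$ in turn, and each time reoptimizes a random batch.

### 4.2 Covering Games

For weighted coverage, the potential (2) credits a resource covered by $m$ agents with its weight times

$$
v(m)=\sum_{j\ge0}p_j\bigl(1-(1-q^j)^m\bigr).
$$

By Theorem 3.2, no other function of $m$ guarantees a $k$-strong price of anarchy that is larger by more than $3/(2(K-k))$.

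The batched greedy strategy can do much worse. Suppose that $k$ divides $K/2$. For $i\le K/2$, let agent $i$ cover either $u_i$ or $u_i'$, and let agent $K/2+i$ cover only $u_i$. All weights are 1. One valid greedy run assigns $u_i$ to each of the first $K/2$ agents and ends with ratio $1/2$.

The table compares the limiting ratios as $K\to\infty$.

| $k/K$ | Exchange using $f$ itself, coverage [10] | $1-1/e_q$, every matroid | Batched greedy, uniform matroid |
|---|---|---|---|
| $\to0$ | 0.500 | 0.632 | 0.632 |
| 1/10 | 0.526 | 0.642 | 0.651 |
| 1/4 | 0.571 | 0.661 | 0.684 |
| 1/2 | 0.667 | 0.711 | 0.750 |
| 3/4 | 0.800 | 0.809 | 0.813 |

## 5 Perspectives and Open Problems

We have not determined the best ratio for general matroids when an algorithm may choose its batches freely. For $c=1$ and polynomial query cost, Theorems 3.1 and 3.4 place it asymptotically between $1-1/e_q$ and $\beta$. Theorem 3.3 does not close this gap, because its coalitions are random. It is also open whether a potential that depends on the identities of the agents can have better equilibria than those in Theorem 3.2.

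Our bounds use the total curvature $c$. When the batched curvature $c_k$ is much smaller, the bound $1/(1+c_k)$ of [1] can be stronger. It would be interesting to know whether batch steps alone can guarantee $1-c_k/e_q$.

## 6 Conclusions

Exchanging batches under a general matroid turns $1-c/e$ into its $q$-analogue $1-c/e_q$, where $q=1-k/K$, up to an error of $c/(K-k)$. For fixed $k/K$, this constant is asymptotically optimal both for size-weighted utility designs and for label-free protocols with subexponentially many random coalitions. For uniform matroids and unrestricted curvature, the batched greedy strategy already obtains, asymptotically, everything that polynomially many value queries and monotone batch queries can guarantee.
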